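# A Sharp Constant for Replacing Ellipsoids by Randomly Rotated Bounded Uncertainty Sets in Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded (budgeted) uncertainty set in $\mathbb R^n$ approximates an ellipsoid only up to a factor of order $n^{1/4}$. We show that the solution it produces can be far better than this factor suggests. As axes of the set we take random conjugate diameters of the ellipsoid, and we break ties by a tiny random shift of its center. Let the budget satisfy $1\le\Gamma=o(n/\sqrt{\log n})$, and let a closed convex feasible set be fixed in advance. With probability $1-o(1)$, the solution that minimizes the worst-case deviation over this polytope is within a factor $\rho+o(1)$ of the optimum for the ellipsoid. Here $\rho\approx1.368$ is an explicit constant. In particular, $2n$ scenarios suffice. Nominal costs are handled by a one-dimensional search.

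No other budget and no other distribution of the rotation gives a smaller constant. For $\Gamma\ge n/\sqrt{\log n}$, the loss can be $n^{1/2-o(1)}$. For feasible sets with $2^n$ points the roles are reversed: a budget proportional to $n$ gives a constant loss, and a budget $o(n)$ does not.

The main tool is a theorem on the perturbed optimality conditions of $\min f(x)+g(Qx)$, for arbitrary closed convex functions $f,g$ and a random orthogonal matrix $Q$.

**Keywords** Robust optimization; Ellipsoid uncertainty set; Bounded uncertainty set; Random rotation; Approximation.

## 1 Introduction

In robust optimization, the choice of the uncertainty set determines both the quality of a solution and the effort needed to compute it. The ellipsoids of Ben-Tal and Nemirovski [3] capture correlations and perform well on real data [10], but they turn linear programs into conic ones. The bounded uncertainty sets of Bertsimas and Sim [6] preserve linearity. It is therefore natural to ask what is lost when the second type of set is substituted for the first.

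Bertsimas, Pachamanova, and Sim compare the two types in [5] for the Euclidean ball. Chassein treats general ellipsoids in [9] by aligning the bounded set with the principal axes. The best ratio between the sets is of order $n^{1/4}$ and is attained at the budget $\Gamma=\sqrt n$. The largest inscribed volume is attained at $\Gamma\approx0.4n$.

The stated aim of [9] is a good *solution*, and the solutions in its experiments are much better than the ratio predicts. The paper asks which problem classes suit each of the two budgets, and what role the scaling of the set plays.

Better geometric approximations are known outside this family. Ben-Tal and Nemirovski obtain in [4] the ratio $1+\varepsilon$ with $O(n\log(1/\varepsilon))$ auxiliary variables. By Kashin's theorem [13], a sum of two rotated boxes achieves a constant ratio. If the polytope is given by a list of scenarios, a constant ratio requires exponentially many of them [2]. The scenario approach of Calafiore and Campi [8] uses few random scenarios, but it bounds a violation probability rather than the loss against the ellipsoid.

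### 1.1 Contribution

We keep a single bounded uncertainty set, and a linear program of the same form as in [9]. Only the axes change, apart from a tie-breaking shift. We measure the *loss*, i.e., the worst-case deviation of the computed solution under the ellipsoid divided by the optimal one. The feasible set is fixed before the axes are drawn, and all statements are asymptotic in $n$.

For closed convex feasible sets we determine the loss exactly.

- With any fixed axes, including the principal ones, and without shift, the loss can be of order $n^{1/4}$.
- With random axes and $\Gamma=o(n/\sqrt{\log n})$, the loss is at most $\rho+o(1)$, where $\rho\approx1.368$. This covers $\Gamma=\sqrt n$. It also covers $\Gamma=1$, where the set is spanned by $2n$ scenarios and its geometric ratio is $\sqrt n$.
- The constant $\rho$ cannot be improved by another budget or another distribution of the rotation. For $\Gamma\ge n/\sqrt{\log n}$, the loss can be $n^{1/2-o(1)}$.

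For feasible sets with at most $2^n$ points, such as those of 0-1 problems, the volume-optimal budget gives a loss below $4.2$. The budget $\sqrt n$ can lose a factor of order $\sqrt{\log n}$ on such sets. These two bounds follow from standard volume and concentration arguments. In the worst case, then, ratio approximation suits convex problems and volume approximation suits finite ones.

The convex case needs a different argument, because the two objective functions differ by a polynomial factor on the feasible set. We prove that, after a small perturbation, a positive combination of the primal and dual solutions behaves like a uniformly random direction.

Statements of this type are known in statistics. For Gaussian matrices they follow from the convex Gaussian min-max theorem [19]. For rotationally invariant matrices they arise from vector approximate message passing [17], and they are proved asymptotically for separable convex objectives in [12]. Intersections of randomly rotated cones are treated in [1]. Our version holds in finite dimension for two arbitrary closed convex functions, which is what an arbitrary feasible set requires. Its proof is a first-moment computation of Kac–Rice type. It combines Minty's parametrization [15] with an expected determinant of the kind that underlies finite free convolution [14].

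### 1.2 Structure of the Paper

Section 2 fixes the notation and defines the approximation problem. Section 3 contains the theorem on randomly rotated convex functions. Section 4 applies it to convex problems and proves the matching lower bounds. Section 5 treats finite feasible sets, and Section 6 concludes. Four technical lemmas are proved in the Appendix.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\sigma$ for the uniform probability measure on the unit sphere. The vector $\operatorname{clip}(u,t)$ arises from $u$ by truncating every entry to $[-t,t]$. For $\Gamma\in[1,n]$, let

$$U_\Gamma=\{\lambda:\|\lambda\|_\infty\le1,\ \|\lambda\|_1\le\Gamma\},\qquad \|y\|_\Gamma=\max_{\lambda\in U_\Gamma}\lambda^Ty .$$

Then

$$\|y\|/\sqrt n\le\|y\|_\Gamma\le\sqrt n\,\|y\|. \tag{1}$$

Consider the ellipsoid $\{c:(c-\bar c)^TM(c-\bar c)\le1\}$ with $M$ positive definite, and put $L=M^{-1/2}$. The worst-case cost of $x$ is $\bar c^Tx+\|Lx\|$. We replace the ellipsoid by

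$$\mathcal U=\bar c+sL\,(Q^TU_\Gamma+\delta),$$

where $s>0$ is a scale, $Q$ is orthogonal, and $\delta$ is a shift. The axes of $\mathcal U$ are parallel to conjugate diameters of the ellipsoid. The rotated bounded uncertainty set of [9] is the case in which $\delta=0$ and the columns of $Q^T$ are eigenvectors of $M$.

Unless stated otherwise, $Q$ is uniformly (Haar) distributed on the orthogonal group, and $\delta$ is independent of $Q$ and uniform in $[-n^{-2},n^{-2}]^n$. The worst-case cost over $\mathcal U$ is $\bar c^Tx+sF(Lx)$, where

$$F(x)=\|Qx\|_\Gamma+\delta^Tx .$$

By (1),

$$|\delta^Tx|\le n^{-3/2}\|x\|\le\|Qx\|_\Gamma/n. \tag{2}$$

We first consider $\bar c=0$, where the scale is irrelevant. For a nonempty closed set $X$, the *solution approximation* problem is

$$\min_{x\in X}F(Lx). \tag{AP-S}$$

It is a linear program if $X$ is a polyhedron. The *loss* of an optimal solution $\hat x$ is $\|L\hat x\|/\min_{x\in X}\|Lx\|$. This is the quantity measured in the second experiment of [9]. Replacing $X$ by $LX$, we assume $L=I$ in all proofs.

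Let $G$ be a standard normal variable. For $t\ge0$, define

$$\mu_0=P(|G|>t),\qquad \mu_k=E(|G|-t)_+^k\ \ (k=1,2),\qquad m=E\min(G^2,t^2).$$

Integration by parts gives

$$t\mu_1+\mu_2=\mu_0,\qquad m+t\mu_1=1-\mu_0. \tag{3}$$

Up to absolute constant factors, $\mu_k$ equals $e^{-t^2/2}(1+t)^{-k-1}$. Our constant is

$$\rho=\sup_{t>0}\rho(t),\qquad \rho(t)=\frac{\sqrt{m}\,\mu_0}{t\,\mu_1}.$$

The function $\rho(t)$ tends to $\sqrt{\pi/2}$ as $t\to0$ and to $1$ as $t\to\infty$. Numerical evaluation gives $\rho\approx1.368$, attained near $t=0.96$.

Put $D=C_0\sqrt{\log n}$, with the absolute constant $C_0$ of Lemma A.1. A vector $z$ with $\|z\|=\sqrt n$ is *typical* if a uniformly chosen entry $Z$ of $z$ can be coupled with $G$ so that $E(Z-G)^2<D^2/n$.

"With high probability" means with probability $1-o(1)$ as $n\to\infty$. The terms $o(1)$ may depend on the sequence $\Gamma=\Gamma(n)$, but in the upper bounds they depend neither on $M$ nor on the shape of $X$.

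## 3 Randomly Rotated Convex Functions

Let $f,g$ be closed proper convex functions on $\mathbb R^n$. Let $a,b$ be uniform in the ball of radius $\beta$, with $Q,a,b$ independent. We study the system

$$\nu\in\partial f(x),\qquad\lambda\in\partial g(y),\qquad y=Qx+a,\qquad\lambda=-Q\nu+b. \tag{4}$$

These are the optimality conditions for minimizing $f(x)+g(Qx+a)-b^TQx$. A solution is *$\Lambda$-regular* if $\|y\|,\|\lambda\|\in[1/\Lambda,\Lambda]$ and $|y^T\lambda|\le0.9\,\|y\|\|\lambda\|$.

**Theorem 3.1.** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $\Lambda\ge2$ and $0<\beta\le1/(n\Lambda)$, and let $\mathcal A$ be a closed subset of the unit sphere. The probability that (4) has a $\Lambda$-regular solution with*

$$\frac{y+\tau\lambda}{\|y+\tau\lambda\|}\in\mathcal A\quad\text{for all }\tau>0$$

*is at most $Cn^7\Lambda^4\beta^{-3}\sigma(\mathcal A)$.*

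*Proof.* **Step 1: Parametrization.** The graph of $\partial g$ is parametrized by $v\in\mathbb R^n$ through $y=\operatorname{prox}_g(v)$ and $\lambda=v-y$ [15]. The proximal map is the 1-Lipschitz gradient of a convex function. Hence, for almost every $v$, it has a symmetric derivative $P$ with eigenvalues $p_i\in[0,1]$. Define $c_j(v)\ge0$ by

$$\det\big(P+\tau(I-P)\big)=\sum_{j=0}^nc_j(v)\,\tau^j .$$

For $\tau>0$, the map $v\mapsto y+\tau\lambda$ is Lipschitz. It is injective because $\partial g$ is monotone. The area formula [11] therefore gives, for every Borel set $E$,

$$\int_{\{v:\ y+\tau\lambda\in E\}}c_j(v)\,dv\le\tau^{-j}\operatorname{vol}(E). \tag{5}$$

In the same way we parametrize the graph of $\partial f$ by $w=x+\nu$ and obtain $P'$, $p'_l$ and $c'_j(w)$.

Let $B$ be the set of all $v$ for which $(y,\lambda)$ is regular and satisfies the condition in the theorem. For fixed $Q$, the event in question says that $(a,b)$ lies in the image of $B\times\mathbb R^n$ under

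$$(v,w)\mapsto(y-Qx,\ \lambda+Q\nu).$$

Let $J$ be the absolute Jacobian determinant of this Lipschitz map, and let $\kappa$ be the volume of the unit ball. By the area formula and Fubini's theorem, the probability of the event is at most

$$\frac1{\kappa^2\beta^{2n}}\int_B\int_{\mathbb R^n}E_Q\Big[J\cdot\mathbf 1\big\{\|y-Qx\|\le\beta,\ \|\lambda+Q\nu\|\le\beta\big\}\Big]\,dw\,dv. \tag{6}$$

Whenever the indicator can be nonzero, regularity implies that $x$ and $\nu$ are linearly independent.

**Step 2: The Jacobian.** Since $P$ and $I-P$ commute,

$$J=\left|\det\begin{pmatrix}P&-QP'\\ I-P&Q(I-P')\end{pmatrix}\right|=\big|\det\big(PQ(I-P')+(I-P)QP'\big)\big| .$$

Write $Q$ with respect to eigenbases of $P$ and $P'$. The last determinant is affine in each $p_i$ and in each $p_l'$. It is therefore the expectation of the determinants obtained by rounding these numbers independently to $0$ or $1$.

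Let $S$ contain the rows with $p_i$ rounded to $0$, and let $T$ contain the columns with $p_l'$ rounded to $1$. The rounded matrix consists of the blocks $Q_{S,T}$ and $Q_{S^c,T^c}$. Its determinant vanishes unless $|S|=|T|$. In that case its absolute value is $(\det Q_{S,T})^2$, because complementary minors of an orthogonal matrix agree up to sign. The event $|S|=|T|=j$ has probability $c_j(v)c'_{n-j}(w)$.

Now condition on $Qx$ and $Q\nu$. Then $Q=Q_0O$, where $Q_0$ is fixed and $O$ is Haar distributed on the orthogonal complement $V$ of $x$ and $\nu$. We can write $\det Q_{S,T}=\langle\xi,O\zeta\rangle$ with unit vectors $\xi,\zeta$ in the exterior power $\bigwedge^j\mathbb R^n$. This space splits orthogonally into $\bigwedge^jV$, two copies of $\bigwedge^{j-1}V$, and $\bigwedge^{j-2}V$.

For a unit vector $\zeta'\in\bigwedge^iV$, the second moment matrix of $O\zeta'$ commutes with all signed permutations of a basis of $V$. It is thus the identity divided by $\binom{n-2}{i}$. Every nonzero summand has dimension at least $\binom nj/n^2$. The inequalities of Minkowski and Cauchy–Schwarz yield $E\langle\xi,O\zeta\rangle^2\le n^2/\binom nj$. Consequently,

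$$E[J\mid Qx,Q\nu]\le n^2\sum_{j=0}^n\binom nj^{-1}c_j(v)\,c'_{n-j}(w). \tag{7}$$

**Step 3: The indicator.** A ball of radius $\beta$ covers at most a fraction $(\beta/r)^k$ of a $k$-dimensional sphere of radius $r$. This follows from the monotonicity of the surface area of convex bodies.

Let $\Delta$ be the area of the parallelogram spanned by $x$ and $\nu$. The vector $Qx$ is uniform on an $(n-1)$-sphere of radius $\|x\|$. Given $Qx$, the vector $Q\nu$ is uniform on an $(n-2)$-sphere of radius $\Delta/\|x\|$. Hence the indicator in (6) has expectation at most

$$\beta^{2n-3}\|x\|^{-1}\Delta^{-(n-2)}=O(\Lambda^3)\,\beta^{2n-3}\Delta^{-n}. \tag{8}$$

**Step 4: Integration.** Divide $B$ into $O(n^3\log^2\Lambda)$ cells in which $\log\|y\|$, $\log\|\lambda\|$ and the cosine between $y$ and $\lambda$ vary by at most $1/n$. Fix an index $j$, a cell, and a pair $(y_0,\lambda_0)$ from this cell. Let $\Delta_0$ be the area spanned by that pair.

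Regularity gives $\|y+t\lambda\|^2\ge0.1(\|y\|^2+t^2\|\lambda\|^2)$ for all real $t$. Further, $\beta\le\min(\|y\|,\|\lambda\|)/n$. Hence, wherever the integrand is nonzero in the cell,

- $\|y+t\lambda\|$ and $\|x-t\nu\|$ equal $(1+O(1/n))\|y_0+t\lambda_0\|$, uniformly in $t$, and
- $\Delta=(1+O(1/n))\Delta_0$.

Put $q=(j+1)/(n+2)$. Choose $h>0$ such that, for $\tau=qh$ and $\tau'=(1-q)h$,

$$(y_0+\tau\lambda_0)^T(y_0-\tau'\lambda_0)=0 .$$

Such an $h$ exists, since the left side is positive at $h=0$ and negative for large $h$. Let $r$ and $r'$ be the lengths of these two orthogonal vectors. Comparing areas gives $rr'=h\Delta_0$.

For $v$ in the cell, $y+\tau\lambda$ lies in the cone over $\mathcal A$ and has length at most $(1+O(1/n))r$. For the relevant $w$, the vector $x+\tau'\nu$ has length at most $(1+O(1/n))r'$. Applying (5) to both graphs gives

$$\int c_j\,dv=O(1)\,\tau^{-j}\kappa r^n\sigma(\mathcal A),\qquad\int c'_{n-j}\,dw=O(1)\,\tau'^{-(n-j)}\kappa r'^n .$$

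By (7) and (8), this cell and this index contribute to (6) at most

$$O(n^2\Lambda^3\beta^{-3})\,\sigma(\mathcal A)\,\frac{(rr')^n}{\binom nj\tau^j\tau'^{\,n-j}\Delta_0^n}=\frac{O(n^2\Lambda^3\beta^{-3})\,\sigma(\mathcal A)}{\binom njq^j(1-q)^{n-j}} .$$

The denominator is at least $e^{-2}/(n+1)$. Summing over all cells and all $j$ proves the theorem. □

## 4 Convex Problems

We now turn to (AP-S) for convex feasible sets.

**Theorem 4.1.** *Let $1\le\Gamma=o(n/\sqrt{\log n})$. Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let $X$ and $M$ be fixed before $Q$ and $\delta$ are drawn. With high probability, every optimal solution $\hat x$ of (AP-S) satisfies*

$$\|L\hat x\|\le(\rho+o(1))\min_{x\in X}\|Lx\| .$$

*Proof.* Let $x^*$ be the point of least norm in $X$. If $x^*=0$, then $\hat x=0$ by (2). Otherwise we scale $X$ so that $\|x^*\|=1$. By (1) and (2), every optimal solution has norm at most $2n$. We may therefore intersect $X$ with the ball of that radius.

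Let $f(x)=\delta^Tx$ on $X$ and $f=+\infty$ elsewhere. Let $g=\|\cdot\|_\Gamma$, $\beta=n^{-11}$ and $\Lambda=3n$. We draw $a,b$ as in Section 3; they serve only the analysis. Let $x$ minimize $f(x)+g(Qx+a)-b^TQx$. Since $g$ is finite, $x$ extends to a solution $(x,\nu,y,\lambda)$ of (4).

On $X$, the perturbed objective differs from $F$ by at most $3n\beta$. So $x$ minimizes $F$ up to an error of $6n^{-10}$. By Lemma A.3, with high probability $\|x-\hat x\|\le1/n$ for every optimal $\hat x$. It remains to bound $\|y\|$.

From $\nu\in\partial f(x)$ we get $\nu^T(x^*-x)\le\delta^T(x^*-x)$. Inserting $\nu=Q^T(b-\lambda)$ and using $\|x\|\ge1$ and $\|\lambda\|\le\sqrt n$ gives

$$\lambda^Ty\le\lambda^TQx^*+O(n^{-3/2})\,\|y\| .$$

Moreover, $\lambda^Ty=\|y\|_\Gamma\ge\|y\|/\sqrt n$. With $u=\sqrt n\,Qx^*$, we conclude that

$$\|y\|\le(1+O(1/n))\,\frac{\|y\|\,\lambda^Tu}{\sqrt n\,\lambda^Ty}. \tag{9}$$

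If $\lambda^Ty>0.9\,\|y\|\|\lambda\|$, the fraction is at most $1/0.9<\sqrt{\pi/2}\le\rho$, and we are done. Otherwise the solution is $\Lambda$-regular, since $n^{-1/2}\le\|\lambda\|\le\sqrt n$.

Condition on $\delta$, and apply Theorem 3.1 to the set $\mathcal A$ of directions that are not typical. By Lemma A.1, the failure probability is $O(n^{44}\cdot n^{-45})$. So, with high probability, a regular solution admits some $\tau>0$ for which a positive multiple of $y+\tau\lambda$ is typical.

The vector $u$ is uniform on the sphere of radius $\sqrt n$. With high probability it is typical and satisfies $\|u\|_\infty\le\sqrt{2\log n}+1$. The fraction in (9) does not change when $y$ and $\lambda$ are scaled by separate positive factors. Lemma A.2 now bounds it by $\rho+o(1)$. □

With nominal costs, the scale of $\mathcal U$ matters. A suitable scale recovers the same guarantee.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $X$ be a polytope, and fix $\bar c$ and $x^*\in X$ in advance. With high probability, there is a scale $s\in(0,\infty]$ for which the robust problem over $\mathcal U$ has an optimal solution $\hat x$ with*

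$$\bar c^T\hat x\le\bar c^Tx^*,\qquad\|L\hat x\|\le(\rho+o(1))\|Lx^*\| .$$

*Here $s=\infty$ stands for (AP-S).*

*Proof.* Apply Theorem 4.1 to $X\cap\{x:\bar c^Tx\le\bar c^Tx^*\}$. By linear programming duality, the added constraint can be moved into the objective with a multiplier $1/s\ge0$. □

The point $x^*$ need not be known. Suppose that the nominal cost of an optimal solution for the ellipsoid lies in $[c_0,c_1]$ with $c_0>0$. For $0\le i\le\lceil\log_{1.3}(c_1/c_0)\rceil$, solve (AP-S) with the extra constraint $\bar c^Tx\le1.3^ic_0$, and keep the solution that is best for the ellipsoid. Theorem 4.1 is needed for only one $i$, and $1.3<\rho(1)$. With high probability, the result is a $(\rho+o(1))$-approximation of the full robust problem.

### 4.1 Lower Bounds

The next theorem shows that randomness is necessary, that $\rho$ is the right constant, and that the budget must be restricted.

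**Theorem 4.3.** *Let $M=I$ and fix $\varepsilon>0$.*

*(a) For $\delta=0$, every fixed $Q$ and every $\Gamma\in[1,n]$, there is a line segment $X$ with loss at least $n^{1/4}/3$.*

*In (b) and (c), $Q$ may have any distribution on the orthogonal group, and $\delta$ may be any random vector with $\|\delta\|\le n^{-3/2}$.*

*(b) If $\Gamma=o(n)$, there are compact convex sets $X$ for which, with high probability, every optimal solution has loss at least $\rho-\varepsilon$.*

*(c) If $\Gamma\ge n/\sqrt{\log n}$, there are halfspaces $X$ for which, with high probability, every optimal solution has loss at least $n^{1/2-\varepsilon}$.*

*Proof.* Let $e$ be the first unit vector and $\mathbf 1$ the all-ones vector.

(a) We may assume $Q=I$. Let $\lambda=(1,\dots,1,\Gamma-\lfloor\Gamma\rfloor,0,\dots,0)\in U_\Gamma$, with $\lfloor\Gamma\rfloor$ leading ones. Put $r=\|\lambda\|$, so that $r^2\ge\Gamma/2$.

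Both $y'=re/2$ and $y'=r\mathbf 1/(2\Gamma)$ satisfy $\|y'\|_\Gamma=\lambda^Ty'=r/2$. The product of their lengths is at least $\sqrt n/8$, so one of them has length at least $n^{1/4}/3$. Let $X$ be the segment from this point to the unit vector $\lambda/r$. Every other point $y$ of $X$ has $\|y\|_\Gamma\ge\lambda^Ty>r/2$. So $y'$ is the unique optimal solution.

For (b) and (c) it suffices to treat Haar distributed $Q$. Indeed, rotating $X$ by an independent Haar matrix reduces the general case to this one, and by averaging some fixed rotation does at least as well. Put $u=\sqrt n\,Qe$. With high probability, $u$ is typical and $\|u\|_\infty=(1+o(1))\sqrt{2\log n}$.

(b) Choose $t>0$ and $R>1$ with $\rho-\varepsilon/2<R<\rho(t)$. For a small constant $\eta>0$, let

$$K=\{x:\|x\|\le R,\ x_1\ge R(1-\mu_0)/\sqrt m-\eta\},\qquad X=\operatorname{conv}(\{e\}\cup K).$$

Put $\bar y=\operatorname{clip}(u,t)$ and $\lambda=u-\bar y$. By typicality and (3),

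$$\|\bar y\|^2/n\to m,\qquad\bar y^Tu/n\to1-\mu_0,\qquad\|\lambda\|_1/n\to\mu_1,\qquad\lambda^Tu/n\to\mu_0 .$$

Hence $RQ^T\bar y/\|\bar y\|$ lies in $K$ for large $n$. At this point, $\sqrt nF/\Gamma\le Rt/\sqrt m+o(1)$.

Next, $\tau=\|\lambda\|_1/\Gamma$ tends to infinity. The vector $\operatorname{clip}(\lambda,\tau)$ lies in $\tau U_\Gamma$ and is at distance $o(\sqrt n)$ from $\lambda$. Thus

$$\sqrt nF(x)/\Gamma\ge\lambda^TQx/(\sqrt n\,\mu_1)-o(1)\qquad\text{on }X .$$

Every optimal solution therefore satisfies

$$\lambda^TQ\hat x/\sqrt n\le A+o(1),\qquad\text{where }A=Rt\mu_1/\sqrt m. \tag{10}$$

At $x=e$, the linear function in (10) tends to $\mu_0$, and $\mu_0>A$ because $R<\rho(t)$. For $x'\in K$, (3) gives

$$\frac{\lambda^TQx'}{\sqrt n}\ge x'_1-\sqrt m\,\|x'\|-o(1)\ge A+\sqrt m\,(R-\|x'\|)-\eta-o(1).$$

Write $\hat x=\theta e+(1-\theta)x'$ with $x'\in K$. Then (10) yields

$$\theta(\mu_0-A)+(1-\theta)\sqrt m\,(R-\|x'\|)\le\eta+o(1).$$

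So $\theta=O(\eta)$ and $\|\hat x\|\ge R-O(\eta)$. Since $X$ contains the unit vector $e$, the claim follows for small $\eta$.

(c) We may assume $\varepsilon\le1/2$. Let $X=\{x:x_1\ge1\}$ and $y=Q\hat x$, so that $u^Ty\ge\sqrt n$. The set $QX$ contains a vector with a single nonzero entry of size $\sqrt n/\|u\|_\infty$. By (2),

$$\|y\|_\Gamma\le(1+o(1))\sqrt{n/(2\log n)} .$$

Let $\theta=(1-\varepsilon/2)\sqrt{2\log n}$ and $u'=\operatorname{clip}(u,\theta)$. Since $\|u'\|_1\le n\le\theta\Gamma$, we have $u'\in\theta U_\Gamma$. Hence

$$\sqrt n\le u^Ty\le(1-\varepsilon/2+o(1))\sqrt n+\|u-u'\|\,\|y\| .$$

Gaussian tail bounds and Markov's inequality give $\|u-u'\|\le n^{\varepsilon/2+o(1)}$ with high probability. Thus $\|y\|\ge n^{1/2-\varepsilon}$. □

Parts (b) and (c) together cover all budgets. They concern worst-case problems in high dimension. They do not conflict with the flow experiment of [9], where $n=110$ and the best observed budget was $41$.

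## 5 Finite Problems

For finite feasible sets no shift is needed, and we take $\delta=0$. By Lemma A.4, the volume-optimal budget of [9] is $(\gamma^*+o(1))n$ with $\gamma^*\approx0.398$. In particular, it is linear in $n$, although the computations in [9] suggested sublinear growth. The following proof uses the classical volume argument for Kashin's theorem [18].

**Theorem 5.1.** *Let $\Gamma=\gamma n$ with $\gamma$ bounded away from zero, and let $X$ be fixed in advance with $|X|\le2^n$. There is a scale $s$, depending only on $n$, $\Gamma$ and $|X|$, such that with high probability every optimal solution $\hat x$ of the robust problem over $\mathcal U$ satisfies*

$$\bar c^T\hat x+\|L\hat x\|\le\min_{x\in X}\big(\bar c^Tx+\alpha\|Lx\|\big),\qquad\alpha=\sqrt{\frac{8e}{\pi\gamma}}+o(1).$$

*For the volume-optimal budget, $\alpha<4.2$ when $n$ is large. If $\log|X|=o(n)$, one can take $\alpha=1+o(1)$.*

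*Proof.* It suffices to find $s$ with $\|x\|\le s\|Qx\|_\Gamma\le\alpha\|x\|$ for all $x\in X$. Note that

$$\gamma\|y\|_1\le\|y\|_\Gamma\le\sqrt{\gamma n}\,\|y\| .$$

Comparing the volume of the $\ell_1$-ball of radius $r$ with that of the Euclidean unit ball gives

$$\sigma\{y:\|y\|_1\le r\}\le\Big((1+o(1))\,r\sqrt{2e/(\pi n)}\Big)^n .$$

For a suitable $r=(1-o(1))\sqrt{\pi n/(8e)}$, this is at most $2^{-n}/n$. A union bound proves the first claim with $s=1/(\gamma r)$.

On the unit sphere, $\|\cdot\|_\Gamma$ is $\sqrt{\gamma n}$-Lipschitz and has mean at least $\gamma\sqrt n/2$. By concentration of measure [2], a relative deviation $\varepsilon$ from the mean has probability at most $2e^{-c\varepsilon^2\gamma n}$. A union bound proves the last claim. □

**Theorem 5.2.** *Let $M=I$ and $\Gamma=o(n)$. There are sets $X$ of $2^n$ points whose loss is, with high probability, at least $\frac15\sqrt{\log(n/\Gamma)}$.*

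*Proof.* Put $\ell=\sqrt{\log(n/\Gamma)}$. Let $X$ consist of a unit vector $x^*$ and $2^n-1$ independent uniform points on the sphere of radius $\ell/5$.

Since $n\mu_0(\ell)/\Gamma\to\infty$, with high probability more than $\Gamma$ entries of $Qx^*$ exceed $\ell/\sqrt n$ in absolute value. So $\|Qx^*\|_\Gamma\ge\Gamma\ell/\sqrt n$.

For large $n$, a standard Gaussian vector has all entries in $[-2,2]$ and length at least $\sqrt n/2$ with probability at least $0.9^n$. With high probability, some other point $x\in X$ therefore has $\|Qx\|_\infty\le4\ell/(5\sqrt n)$, and then $x^*$ is not optimal. Averaging yields a fixed set $X$. □

## 6 Conclusions

The ratio $n^{1/4}$ limits how well a bounded uncertainty set can imitate the shape of an ellipsoid. With random axes, it does not limit the quality of the solution. For convex problems and budgets $o(n/\sqrt{\log n})$, the asymptotic worst-case loss is exactly $\rho\approx1.368$. For sets of at most $2^n$ points, a constant loss is obtained with budgets proportional to $n$.

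Several questions remain. Our proof for convex problems uses the random shift $\delta$ to isolate the optimal solution; can it be omitted? Is there an analogue for many uncertain constraints, where each constraint needs its own scale? Theorem 3.1 applies to every convex function, so which other polytopes of comparable size have a smaller loss?

## A Appendix

**Lemma A.1.** *For a sufficiently large absolute constant $C_0$ and all large $n$, the unit vectors $\theta$ for which $\sqrt n\,\theta$ is not typical form a closed set of measure at most $n^{-45}$.*

*Proof.* Let $W(z)$ be $\sqrt n$ times the quadratic Wasserstein distance between the empirical distribution of $z$ and the law of $G$. The function $W$ is 1-Lipschitz, which proves closedness.

For a standard Gaussian vector $z$, Bobkov and Ledoux prove in [7] that $E\,W(z)^2=O(\log\log n)$. Further,

$$W(\sqrt n\,z/\|z\|)\le W(z)+\big|\|z\|-\sqrt n\big| .$$

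By Gaussian concentration, each term on the right exceeds $D/3$ with probability at most $n^{-46}$ if $C_0$ is large. □

**Lemma A.2.** *Let $1\le\Gamma=o(n/\sqrt{\log n})$. Let $y\ne0$, let $\tau>0$, and let $\lambda$ maximize $\lambda^Ty$ over $\tau U_\Gamma$. Suppose that $z=y+\lambda$ and $u$ are typical, and that $\|u\|_\infty\le\sqrt{2\log n}+1$. Then, uniformly,*

$$\Xi:=\frac{\|y\|\,\lambda^Tu}{\sqrt n\,\lambda^Ty}\le\rho+o(1).$$

*Proof.* Let $t\ge0$ be a Lagrange multiplier of the budget constraint. Each $\lambda_i$ maximizes $\lambda_iy_i-t|\lambda_i|$ on $[-\tau,\tau]$. With $d_i=(|z_i|-t)_+$, this implies

$$|\lambda_i|=\min(\tau,d_i),\qquad|y_i|=|z_i|-|\lambda_i|,\qquad\lambda^Ty\ge t\|\lambda\|_1 .$$

In particular, $\|y\|\le\sqrt n$. If $t\ge\sqrt{2\log n}-1$, then $\Xi\le\|u\|_\infty/t\le1+o(1)$. From now on, let $t<\sqrt{2\log n}-1$. Then $n\mu_0$ grows faster than every power of $\log n$.

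*Moments of $d$.* In the coupling of $Z$ and $G$,

$$(|Z|-t)_+\ge(|G|-t)_+-|Z-G|\,\mathbf 1\{|G|>t\} .$$

The Cauchy–Schwarz and triangle inequalities give

$$\frac{\|d\|_1}n\ge\mu_1-D\sqrt{\frac{\mu_0}n}=(1-o(1))\mu_1,\qquad\frac{\|d\|^2}n\le\Big(\sqrt{\mu_2}+\frac D{\sqrt n}\Big)^2=(1+o(1))\mu_2 .$$

The same triangle inequality, applied at the level $\sqrt{2\log n}$, shows that $\|z\|_\infty=O(\sqrt{\log n})$.

*Moments of $\lambda$.* The quotient $|\lambda_i|/d_i$ is nonincreasing in $d_i$. Therefore

$$\frac{\|\lambda\|^2}{\|\lambda\|_1}\le\frac{\sum_i|\lambda_i|d_i}{\|\lambda\|_1}\le\frac{\|d\|^2}{\|d\|_1},\qquad\frac{\|\lambda\|_\infty}{\|\lambda\|_1}\le\frac{\|d\|_\infty}{\|d\|_1}=O\Big(\frac{\sqrt{\log n}}{n\mu_1}\Big). \tag{11}$$

The first chain uses Chebyshev's sum inequality with weights $d_i$. Since $\|\lambda\|^2\le\|\lambda\|_\infty\|\lambda\|_1$, the second chain implies $D\|\lambda\|/\|\lambda\|_1=o(1)$.

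*Rearrangement.* The entries of $\lambda$ and $z$ have matching signs, and their absolute values are ordered in the same way. The sorted absolute values of $u$ and $z$ are at distance at most $2D$, because both vectors are typical. Thus

$$\lambda^Tu\le\lambda^Tz+2D\|\lambda\|=\lambda^Ty+\|\lambda\|^2+2D\|\lambda\| .$$

The quotient $\mu_2/\mu_1$ is bounded. So, for $t>0$,

$$\Xi\le\frac{\|y\|}{\sqrt n}\Big(1+\frac{\mu_2/\mu_1+o(1)}t\Big). \tag{12}$$

*Case $\tau<\|d\|_\infty$.* Then $\|\lambda\|_\infty=\tau$ and $\|\lambda\|_1/\|\lambda\|_\infty\le\Gamma$. By (11), $\mu_1=O(\Gamma\sqrt{\log n}/n)=o(1)$. So $t\to\infty$, and (12) gives $\Xi\le1+o(1)$.

*Case $\tau\ge\|d\|_\infty$.* Then $y=\operatorname{clip}(z,t)$, and $t>0$ because $y\ne0$. We have

$$\|y\|/\sqrt n\le\min\big(t,\ \sqrt m+D/\sqrt n\big)\le(1+o(1))\sqrt m ,$$

where the first entry of the minimum is used for $t\le n^{-1/4}$ and the second otherwise. Since $\sqrt m\le t$, (12) and (3) yield

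$$\Xi\le(1+o(1))\sqrt m\,\frac{t\mu_1+\mu_2}{t\mu_1}+o(1)=\rho(t)+o(1).\qquad\square$$

The next lemma is a continuous version of the isolation argument of [16].

**Lemma A.3.** *Let $X$ be compact and contained in the ball of radius $2n$, and fix $Q$. With probability $1-O(1/n)$ over $\delta$, the points that minimize $F$ on $X$ up to an error $\eta=6n^{-10}$ form a set of diameter at most $1/n$.*

*Proof.* Fix all entries of $\delta$ except $\delta_i$, and let $\phi(\delta_i)=\min_XF$. The function $\phi$ is concave on $\mathbb R$, with slopes in $[-2n,2n]$. Every point $x$ of the set satisfies

$$\phi(\delta_i\pm h)\le\phi(\delta_i)+\eta\pm hx_i .$$

So the width of the set in coordinate $i$ is at most

$$\frac{2\phi(\delta_i)-\phi(\delta_i+h)-\phi(\delta_i-h)+2\eta}h .$$

The second difference is nonnegative, and its integral over $\mathbb R$ is at most $4nh^2$. The density of $\delta_i$ is $n^2/2$. For $h=n^{-6}$, the expected width is thus at most $2n^3h+2\eta/h=O(n^{-3})$. Summing over $i$ and applying Markov's inequality proves the claim. □

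**Lemma A.4.** *The volume-optimal budget satisfies $\Gamma^*(n)/n\to\gamma^*=1/(2\omega^*)\approx0.398$, where $\omega^*>0$ solves $e^{\omega}=1+2\omega$.*

*Proof.* By [9, Lemma 4.3], $\Gamma^*(n)$ maximizes

$$f_n(\Gamma)=\big(\lfloor\Gamma\rfloor+(\Gamma-\lfloor\Gamma\rfloor)^2\big)^{-n/2}\,P(Y_1+\dots+Y_n\le\Gamma),$$

where the $Y_i$ are independent and uniform in $[0,1]$.

The probability is at most $\Gamma^n/n!$. So $\sqrt n\,f_n(\Gamma)^{1/n}=O(\sqrt{\gamma_0})$ for $\Gamma\le\gamma_0n$ and large $n$, which excludes this range when $\gamma_0$ is small. By Cramér's theorem and monotonicity, uniformly for $\gamma\in[\gamma_0,1]$,

$$\log\big(\sqrt n\,f_n(\gamma n)^{1/n}\big)\to-\tfrac12\log\gamma-I(\gamma).$$

Here $I=0$ on $[1/2,1]$. For $\gamma<1/2$, we have $I'(\gamma)=-\omega$, where $\omega>0$ solves $\gamma=1/\omega-1/(e^\omega-1)$. In this range, the derivative of the limit has the sign of

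$$2\omega\gamma-1=1-\frac{2\omega}{e^\omega-1}.$$

Since $\omega$ decreases in $\gamma$, the limit has a unique maximum, at $\omega=\omega^*$. □
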